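# Bike-Sharing Systems: Convexity of User Dissatisfaction When Bicycles Are Returned Unusable

Claude

*Autonomous unpublished manuscript*

**Abstract:**
The expected penalty for bicycle and locker shortages at a bike-sharing station depends on the initial numbers of usable and unusable bicycles. This function is known to be M♮-convex, and hence convex-extensible, provided that no unusable bicycle is returned during the planning period. We let each returned bicycle be unusable independently with probability φ, under arbitrary exogenous demand. For every φ, the discrete Hessian lies in an explicit cone of positive semidefinite matrices. This cone is the M♮-convexity cone at φ = 0, and it cannot be reduced when both penalties are positive. For 0 < φ < 1, M♮-convexity and convex extensibility can both fail. However, for a station with C ≥ 4 lockers and φC ≤ 1/8, the worst-case error of the convex polyhedral approximation has exact order (φC)² times the sum of the penalties. The upper bound holds for any demand volume and any length of the period.

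## 1. Introduction

Repositioning and maintenance plans in bike-sharing systems are often evaluated by the expected number of users who find no bicycle or no vacant locker. Convexity of this measure allows it to be represented by linear constraints and minimized by local search.

Raviv and Kolka (2013) introduced the user dissatisfaction function of a station and proved that it is convex in the initial inventory. Raviv et al. (2013) used it for static repositioning. Kaspi et al. (2017) added the initial number of unusable bicycles as a second variable, obtaining the Extended User Dissatisfaction Function (EUDF). Their main theorem states that the EUDF is M♮-convex if no unusable bicycles are returned during the period. In concurrent work, Freund et al. (2022) proved multimodularity in the numbers of bicycles and vacant lockers, and applied it to the reallocation of lockers. Shioura (2022) treated the reallocation problem by M-convex minimization.

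In all of these convexity results, the effective capacity of the station is constant over time. A bicycle that is returned unusable, however, blocks a locker for the rest of the period. In their computations, Kaspi et al. (2017) therefore let each returned bicycle be unusable with probability φ. They noted that unusable returns can destroy convexity, found only negligible violations in real data, and suggested that realistic instances remain convex-extensible. We are not aware of a convexity theorem for φ > 0.

This paper makes three contributions for independent failures and arbitrary exogenous demand. Let C be the station capacity, and let p and h be the penalties for bicycle and locker shortages.

- For every φ, the discrete Hessian of the EUDF lies in a cone generated by four positive semidefinite matrices of rank one. The cone is the smallest possible when p, h > 0 (Theorem 1). The case φ = 0 is the theorem of Kaspi et al. (2017) and Freund et al. (2022).
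- We bound the error of the polyhedral approximation for every φ (Theorem 2). For C ≥ 4 and φC ≤ 1/8, its supremum over all demand processes lies between (p+h)(φC)²/30 and 40(p+h)(φC)² (Theorem 3).
- For positive penalties, C ≥ 4 and any 0 < φ < 1, convex extensibility can fail even under time-heterogeneous Poisson demand. Moreover, the worst-case distance from the M♮-convex functions does not vanish as φ → 0 (Propositions 2 and 3).

Section 2 formulates the model, and Section 3 analyzes the Hessian. Section 4 bounds the approximation error, and Section 5 gives the worst-case examples. Section 6 concludes.

## 2. Extended User Dissatisfaction Function

We use the model of Kaspi et al. (2017). The main notation is listed in Appendix A1. A station with C ≥ 2 lockers initially holds I usable and B unusable bicycles, where (I,B) belongs to

$$\Theta=\{(I,B)\in\mathbb Z_+^2: I+B\le C\}.$$

A renter who finds no usable bicycle leaves at a penalty p ≥ 0. A returner who finds no vacant locker leaves at a penalty h ≥ 0. Unusable bicycles remain in their lockers, and parked bicycles do not change condition. The EUDF, denoted by F(I,B), is the expected total penalty.

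**Assumption 1:** The demand is a random sequence of rental and return attempts with finite expected length. Its distribution does not depend on the initial state. Each returner's bicycle is unusable with probability φ ∈ [0,1], independently of the sequence and of the other bicycles.

This assumption is in force throughout. We write q = 1 − φ, and $Z_n$ denotes a binomial variable with parameters n and φ.

It is convenient to describe the station by x = (i,v), the numbers of usable bicycles and vacant lockers, and to write |x| = i + v. Let V(i,v) be the expected penalty from this state. The function V is defined on all of $\mathbb Z_+^2$, and

$$F(I,B)=V(I,\,C-I-B).$$

For a fixed demand sequence, a prime refers to the sequence with its first attempt deleted. The empty sequence has V = 0. If the first attempt is a rental, then

$$V(i,v)=\begin{cases}V'(i-1,v+1), & i\ge1,\\ p+V'(0,v), & i=0.\end{cases}\tag{1}$$

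If it is a return, then

$$V(i,v)=\begin{cases}qV'(i+1,v-1)+\phi V'(i,v-1), & v\ge1,\\ h+V'(i,0), & v=0.\end{cases}\tag{2}$$

For random demand, V is an average of such functions. It therefore suffices to prove linear inequalities for fixed sequences.

## 3. Analysis of the EUDF

In Section 3.1 we propagate inequalities through (1) and (2), following the standard inductive method surveyed by Koole (2006). In Section 3.2 we derive the convexity theorem from them.

### 3.1. Properties of the EUDF

The savings from an additional locker that is vacant, or that holds a usable bicycle, are respectively

$$a(i,v)=V(i,v)-V(i,v+1),\qquad b(i,v)=V(i,v)-V(i+1,v).$$

The second differences are

$$P(i,v)=b(i,v)-b(i+1,v),\qquad Q(i,v)=a(i,v)-a(i,v+1),$$

$$A(i,v)=a(i,v)-a(i+1,v)=b(i,v)-b(i,v+1).$$

An attempt that is served at x is also served at every componentwise larger state. Hence, if the first attempt is served at x, each of a, b, P, Q and A obeys the first line of (1) or (2) at x. Table 1 lists the identities that (1) and (2) give at a shortage.

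**Table 1: Differences at a shortage (all entries in a row are evaluated at the same state)**

| First attempt | State | a | b | Second differences |
|---|---|---|---|---|
| Rental | (0,v) | a′ | p + a′ | Q = A = Q′ |
| Return | (i,0) | h + qb′ | b′ | P = P′, A = qP′ |

**Lemma 1:** At every state,

$$0\le a\le h+qb,\qquad 0\le b\le p+a.\tag{3}$$

Consequently,

$$\phi a\le h+qp,\qquad \phi b\le p+h.\tag{4}$$

**Proof:** Substituting each upper bound in (3) into the other gives (4). We prove (3) by induction on the length of the sequence. It holds for the empty sequence, and a served attempt preserves it by averaging.

At a shortage, nonnegativity follows from Table 1. At a bicycle shortage, b = p + a and

$$h+qb-a=h+qp-\phi a'\ge0.$$

At a locker shortage, a = h + qb and

$$p+a-b=p+h-\phi b'\ge0.$$

Both inequalities use (4) for the shorter sequence. ∎

**Lemma 2:** At every state,

$$A\ge0,\qquad P\ge A,\qquad Q\ge qA,\qquad Q+qP\ge(1+q)A.\tag{5}$$

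**Proof:** We use the same induction, and again only shortages need to be examined. The induction hypothesis gives P′, Q′ ≥ 0.

At a bicycle shortage in state (0,v), we have A = Q = Q′ ≥ 0, which gives the first and third inequalities. Since b(1,v) = b′(0,v+1), Lemma 1 gives

$$P-A=b(0,v+1)-b(1,v)=p+a'(0,v+1)-b'(0,v+1)\ge0.$$

Finally, Q + qP − (1+q)A = q(P − A) ≥ 0.

At a locker shortage in state (i,0), we have P = P′ and A = qP′, which gives the first two inequalities. Since a(i,1) = qa′(i+1,0) + φa′(i,0),

$$Q-qA=\phi\,[a(i,0)-a'(i,0)]+q\,[a(i+1,0)-a'(i+1,0)].$$

Each bracket has the form h + qb′ − a′, which is nonnegative by Lemma 1. Finally, Q + qP − (1+q)A = Q − qA ≥ 0. ∎

### 3.2. Convexity analysis of the EUDF

**Definition 1: Discrete Hessian** (Moriguchi and Murota 2012). Let $e_1,e_2$ be the unit vectors. For z = (I,B) ∈ Θ with I + B ≤ C − 2, the matrix H(z) has entries

$$H_{jk}(z)=F(z+e_j+e_k)-F(z+e_j)-F(z+e_k)+F(z).$$

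In two variables, the Hessian criterion for M♮-convexity is

$$0\le H_{12}\le\min(H_{11},H_{22})$$

at every point (Moriguchi and Murota 2012). This is the case φ = 0 of the following definition.

**Definition 2:** The cone $\mathcal K_\phi$ consists of the symmetric 2 × 2 matrices H that satisfy

$$H_{12}\le H_{22},\qquad H_{12}\le H_{11},\qquad qH_{12}+\phi H_{22}\ge0,\qquad \phi H_{12}+qH_{11}\ge0.\tag{6}$$

**Theorem 1:** Let φ ∈ [0,1], and let (I,B) ∈ Θ satisfy I + B ≤ C − 2.

(i) For every demand process, $H(I,B)\in\mathcal K_\phi$.

(ii) The cone $\mathcal K_\phi$ is generated by the matrices $ww^{\mathsf T}$ with

$$w\in\{(1,0),\ (0,1),\ (1,1),\ (\phi,-q)\}.$$

In particular, H(I,B) is positive semidefinite.

(iii) If p, h > 0, every matrix in $\mathcal K_\phi$ is a nonnegative multiple of H(I,B) for some demand process.

**Proof:** (i) Evaluate P, Q and A at (I, C − I − B − 2). Expanding the definitions gives

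$$H_{11}=P+Q-2A,\qquad H_{12}=Q-A,\qquad H_{22}=Q.\tag{7}$$

Under this substitution, the inequalities (6) become the inequalities (5), in the same order.

(ii) Each of the four matrices satisfies (6). Conversely, let $H\in\mathcal K_\phi$. If $H_{12}\ge0$, subtract $H_{12}ww^{\mathsf T}$ with w = (1,1). If $H_{12}<0$, then (6) forces 0 < φ < 1, and we subtract $(-H_{12}/(\phi q))\,ww^{\mathsf T}$ with w = (φ,−q). In both cases the remainder is diagonal, and its entries are nonnegative by (6).

(iii) Table 2 lists four deterministic sequences, their EUDFs at a general point (J,D) ∈ Θ, and their Hessians at (I,B).

**Table 2: Sequences that attain the generators**

| Sequence | F(J,D) | H(I,B) | w |
|---|---|---|---|
| I + 1 rentals | $p(I+1-J)^+$ | $p\,ww^{\mathsf T}$ | (1,0) |
| C rentals, then C − B − 1 returns | $p(C-J)+h(D-B-1)^+$ | $h\,ww^{\mathsf T}$ | (0,1) |
| C − I − B − 1 returns | $h(J+D-I-B-1)^+$ | $h\,ww^{\mathsf T}$ | (1,1) |
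| C returns, then I + 1 rentals | $h(J+D)+p\,\mathbb E(I+1-C+D+Z_{C-J-D})^+$ | $p\phi^{C-I-B-2}ww^{\mathsf T}$ | (φ,−q) |

In the last row, the expectation equals $\phi^{C-I-D}$ when J = I and zero when J > I, which gives the stated Hessian. This row is needed only for 0 < φ < 1, when its coefficient is positive. Choosing among the sequences at random produces every convex combination of their Hessians. ∎

Thus, for every φ, the EUDF is convex in I, convex in B, and convex along each line on which I + B is constant. The corresponding second differences are $H_{11}$, $H_{22}$ and $H_{11}-2H_{12}+H_{22}$. The last direction describes the repair of bicycles at the station.

## 4. A convex polyhedral function approximation

A positive semidefinite discrete Hessian does not imply convex extensibility (Moriguchi and Murota 2012), so the global shape of F needs a separate argument. We study the error of the plane-fitting procedure of Kaspi et al. (2017).

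**Definition 3: Polyhedral gap.** The gap at z ∈ Θ is the minimum of F(z) − f(z) over the affine functions f with f ≤ F on Θ. We denote by Γ(F) the largest gap over z ∈ Θ.

The maximum of the fitted planes is a convex polyhedral function that lies between F − Γ(F) and F on Θ. The EUDF is convex-extensible exactly when Γ(F) = 0. The affine change from (I,B) to (i,v) does not affect Γ.

We begin with an approximate version of an exchange property of M♮-convex functions (Murota and Shioura 1999). For 1 ≤ l ≤ C − 1, define

$$\Delta_l=\max\Big(\sum_{k=1}^{i}\Pr(Z_n\ge l+k)\,A(i-k,v)-q^nA(i,v)\Big)^+,\tag{8}$$

where the maximum is over nonnegative integers i, v, n with i + v + l + 1 ≤ C and n ≤ i + l.

**Lemma 3:** Let x and y be states with |y| = |x| + l + 1 ≤ C and l ≥ 1. There is a unit vector u ≤ y such that

$$V(x+u)+V(y-u)-V(x)-V(y)\le\Delta_l.$$

**Proof:** Write x = (i,v) and y = (j,w).

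Suppose that w ≤ v, and take u = (1,0). The left-hand side is b(j−1,w) − b(i,v), where j − 1 = i + l + v − w. The inequality P ≥ A says that b(r+1,s) ≤ b(r,s+1) at every state (r,s). Applying it v − w times and then using P ≥ 0 gives

$$b(j-1,w)\le b(i+l,v)\le b(i,v).$$

Now suppose that w > v. Take u = (0,1) and n = w − v − 1, so that j + n = i + l. The left-hand side is a(j,v+n) − a(i,v). The inequality Q ≥ qA says that

$$a(r,s+1)\le q\,a(r+1,s)+\phi\,a(r,s).$$

Iterating it n times gives

$$a(j,v+n)\le\mathbb E\,a(i+l-Z_n,v).$$

If $Z_n>l$, the difference $a(i+l-Z_n,v)-a(i,v)$ equals $\sum_{k=1}^{Z_n-l}A(i-k,v)$. Since A ≥ 0, the difference is nonpositive if $Z_n\le l$, and at most −A(i,v) if $Z_n=0$. Taking expectations gives the bound in (8). ∎

**Lemma 4:** $\Gamma(F)\le\sum_{l=1}^{C-1}\Delta_l$.

**Proof:** Fix a state $x^*$ with $K^*=|x^*|\le C$. Since $H_{11}\ge0$, the function V is convex along each line i + v = K. Hence there is a real s such that $x^*$ minimizes V(i,v) − sv on its line. Put

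$$G(K)=\min_{i+v=K}\,[V(i,v)-sv],\qquad g_K=G(K)-G(K+1).$$

For 0 ≤ K < L < C, apply Lemma 3 to minimizers on the lines K and L + 1. The terms in s cancel, so

$$G(K+1)+G(L)\le G(K)+G(L+1)+\Delta_{L-K}.$$

Equivalently,

$$g_L\le g_K+\Delta_{L-K}.\tag{9}$$

Let $K_0$ minimize $g_K$ over $0\le K<K^*$, with $K_0=0$ if $K^*=0$, and set $t=g_{K_0}$. For $K\le K^*$, the choice of t gives

$$G(K)\ge G(K^*)-t(K-K^*).$$

For $K>K^*$, we bound each of $g_{K^*},\dots,g_{K-1}$ by comparing it with $g_{K_0}$ in (9). Each $\Delta_l$ is used at most once, so

$$G(K)\ge G(K^*)-t(K-K^*)-\sum_l\Delta_l.$$

Therefore the affine function

$$sv+G(K^*)-t(i+v-K^*)-\sum_l\Delta_l$$

is at most V(i,v) whenever i + v ≤ C. At $x^*$ it equals $V(x^*)-\sum_l\Delta_l$. ∎

**Theorem 2:** Let $A_{\max}$ be the maximum of $H_{22}-H_{12}$ over the points where H is defined. For every φ ∈ [0,1] and every demand process,

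$$\Gamma(F)\le\binom{C-1}{2}\phi^2A_{\max}\le\binom{C-1}{2}\phi\,(p+h).$$

**Proof:** By (7), every value of A in (8) is at most $A_{\max}$. Also n ≤ C − 1, so

$$\Delta_l\le A_{\max}\,\mathbb E(Z_{C-1}-l)^+.$$

The first inequality follows from Lemma 4, because

$$\sum_{l\ge1}\mathbb E(Z_{C-1}-l)^+=\mathbb E\binom{Z_{C-1}}{2}=\binom{C-1}{2}\phi^2.$$

The second follows from A ≤ a and (4). ∎

At φ = 0, Theorem 2 recovers convex extensibility. For φ > 0, the factor $A_{\max}$ can grow with the demand volume. To remove it, we use the negative term in (8). The next lemma, an inequality of Harnack type, shows that a large value of A at one state forces a sizable value at the next. Its proof is given in Appendix A2.

**Lemma 5:** Let 0 < φ ≤ 1/32 and p + h = 1. For every demand process and every state (i,v), with N = i + v + 1,

$$A(i,v)\le12A(i+1,v)+8\sqrt{\frac{A(i+1,v)}{\phi N}}+8.$$

We can now prove the main result on the approximation.

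**Theorem 3:** Let C ≥ 4 and φC ≤ 1/8. Then

$$\frac1{30}(p+h)(\phi C)^2\le\sup\Gamma(F)\le40\,(p+h)(\phi C)^2,$$

where the supremum is over all demand processes that satisfy Assumption 1.

**Proof:** The cases φ = 0 and p + h = 0 follow from Theorem 2. Otherwise, scale the penalties so that p + h = 1, and put ρ = φC. Note that φ ≤ 1/32.

In Lemma 5, let N ≤ C and z = A(i+1,v)/(φN). Then 12A(i+1,v) ≤ 3z/2 and 8√z ≤ 3z/2 + 32/3. With c = 56/3, we obtain

$$\phi N\,A(i,v)\le3A(i+1,v)+c\,\phi N.\tag{10}$$

Fix l, i, v and n as in (8), and let K = i + v. For 0 ≤ k ≤ i, put

$$A_k=A(i-k,v),\qquad \pi_k=\phi^kK(K-1)\cdots(K-k+1)\le\rho^k,$$

with $\pi_0=1$. For k ≥ 1, apply (10) at (i−k,v) and multiply by $\pi_{k-1}$. This gives $\pi_kA_k\le3\pi_{k-1}A_{k-1}+c\rho^k$, and hence

$$\pi_kA_k\le3^k\Big(A_0+\frac{c\rho}{3-\rho}\Big).$$

Since n ≤ K + l ≤ C, the union bound gives

$$\Pr(Z_n\ge l+k)\le\binom{K+l}{l+k}\phi^{l+k}\le\frac{\rho^l\pi_k}{(k+1)!}.$$

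Let $S=\sum_{k\ge1}3^k/(k+1)!=(e^3-4)/3<5.37$. The expression in parentheses in (8) is then at most

$$(S\rho^l-q^n)A_0+\frac{Sc\,\rho^{l+1}}{3-\rho}.$$

The first term is nonpositive, because $S\rho^l<7/8\le1-n\phi\le q^n$. By Lemma 4,

$$\Gamma(F)\le\frac{Sc\,\rho^2}{(3-\rho)(1-\rho)}\le5.37\cdot\frac{56}{3}\cdot\frac{64}{161}\,\rho^2<40\rho^2.$$

For the lower bound, we use Proposition 1 below with j = ⌊C/2⌋. We have $\binom j2\ge C^2/25$: this is immediate for C = 4, and follows from $\binom j2\ge(C-1)(C-3)/8$ for C ≥ 5. Also $q^{2j-2}\ge7/8$. The gap in Proposition 1 is therefore at least 7ρ²/200 > ρ²/30. ∎

## 5. Worst-case results

We first construct the demand used in the lower bound of Theorem 3.

**Proposition 1:** Let C ≥ 4, 0 < φ < 1 and j = ⌊C/2⌋. For the sequence of 2j returns, then 2j − 2 rentals, then 2j − 2 returns,

$$\Gamma(F)\ge(p+h)\binom j2\phi^2q^{2j-2}.$$

**Proof:** Start from (i,v) with v ≤ 2j. After the first block, the station is full and holds $i+v-Z_v$ usable bicycles. The next two blocks incur equal numbers of shortages. Thus

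$$V(i,v)=h(2j-v)+(p+h)\,\mathbb E(2j-2-i-v+Z_v)^+.$$

The state (j−1,j) is the midpoint of (2j−2,0) and (0,2j). At the midpoint, an affine minorant of V is at most the average of V at the two ends. Hence

$$\Gamma(F)\ge(p+h)\Big[\mathbb E(Z_j-1)^+-\tfrac12\mathbb E(Z_{2j}-2)^+\Big].$$

Write $Z_{2j}=Z+\tilde Z$, with independent copies of $Z_j$. The quantity

$$(Z-1)^++(\tilde Z-1)^+-(Z+\tilde Z-2)^+$$

equals one if one copy is zero and the other is at least two, and equals zero otherwise. The bracket is therefore

$$\Pr(Z_j=0)\Pr(Z_j\ge2)\ge q^j\binom j2\phi^2q^{j-2}.\qquad∎$$

A positive gap also occurs in the Poisson model that is used to compute the EUDF in practice.

**Proposition 2:** Let C ≥ 4, p > 0 and 0 < φ < 1. There is a time-heterogeneous Poisson demand for which F is not convex-extensible.

**Proof:** Let only returners arrive in the first half of the period, with mean number Λ. Let only renters arrive in the second half, with mean number m = 3φ²/q². Convex extensibility requires

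$$W=V(2,0)+V(0,4)-2V(1,2)\ge0.$$

Given at least four returns and exactly k rentals, the locker penalties cancel in W. Its conditional value is $pW_k$, where

$$W_k=(k-2)^++\mathbb E(k-4+Z_4)^+-2\,\mathbb E(k-3+Z_2)^+.$$

Direct evaluation gives $W_1=\phi^4$, $W_2=-2\phi^2q^2$, $W_3=q^4$, and $W_k=0$ for all other k.

Given fewer than four returns, each expected penalty is at most 3h + pm. The probability of this event tends to zero as Λ → ∞. Therefore

$$W\longrightarrow pe^{-m}\Big(\phi^4m-\phi^2q^2m^2+\frac{q^4m^3}{6}\Big)=-\frac12\,pe^{-m}m\phi^4<0.$$

Any sufficiently large Λ gives the required demand. ∎

Finally, we show that Theorem 3 cannot be obtained by approximating F with an M♮-convex function.

**Proposition 3:** Let 0 < φ < 1 and n ≥ 1. For the sequence of two returns followed by n pairs (rental, return),

$$H_{12}(0,C-2)=-(p+h)\,n\phi q^n.$$

Every M♮-convex function on Θ therefore differs from F by at least $(p+h)n\phi q^n/4$ at some point. For n = ⌊1/φ⌋, this bound tends to (p+h)/(4e) as φ → 0.

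**Proof:** Let f(K) be the expected penalty of the n pairs from state (K,0). A pair costs p + h if K unusable bicycles have already been returned, and costs nothing otherwise. Thus $f(K)=(p+h)\sum_{k=0}^{n-1}\Pr(Z_k\ge K)$, and

$$f(0)-2f(1)+f(2)=(p+h)\sum_{k=0}^{n-1}\big(q^k-k\phi q^{k-1}\big)=(p+h)\,nq^{n-1}.$$

For v ≤ 2, we have $V(i,v)=h(2-v)+\mathbb E f(i+v-Z_v)$. Hence

$$H_{12}(0,C-2)=V(1,0)-V(1,1)-V(0,1)+V(0,2)=-\phi q\,[f(0)-2f(1)+f(2)].$$

An M♮-convex function has $H_{12}\ge0$. Since $H_{12}$ involves four function values with coefficients ±1, the distance bound follows. ∎

## 6. Conclusions

Independent unusable returns add a single generator, in the direction (φ,−q), to the cone of possible Hessians of the EUDF. Convexity in each inventory, and along the repair direction, therefore holds for every failure probability. Exact convex extensibility can be lost. For C ≥ 4 and φC ≤ 1/8, the worst-case loss is of order (p+h)(φC)², however busy the station is. With the estimate φ ≈ 0.004 reported by Kaspi et al. (2017), this range covers stations with up to 31 lockers.

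We have not optimized the constants in Theorem 3, and Theorem 2 may give a smaller bound for a particular station. For φC > 1/8, Theorems 1 and 2 still apply, but we have not determined the order of the worst-case gap.

## References

Freund, D., Henderson, S.G. and Shmoys, D.B. (2022). Minimizing multimodular functions and allocating capacity in bike-sharing systems. *Operations Research* 70(5). arXiv:1611.09304.

Kaspi, M., Raviv, T. and Tzur, M. (2017). Bike-sharing systems: User dissatisfaction in the presence of unusable bicycles. *IISE Transactions* 49(2), 144–158.

Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems* 1(1), 1–76.

Moriguchi, S. and Murota, K. (2012). On discrete Hessian matrix and convex extensibility. *Journal of the Operations Research Society of Japan* 55(1), 48–62.

Murota, K. and Shioura, A. (1999). M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24(1), 95–105.

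Raviv, T. and Kolka, O. (2013). Optimal inventory management of a bike-sharing station. *IIE Transactions* 45(10), 1077–1093.

Raviv, T., Tzur, M. and Forma, I.A. (2013). Static repositioning in a bike-sharing system: Models and solution approaches. *EURO Journal on Transportation and Logistics* 2(3), 187–229.

Shioura, A. (2022). M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system. *Mathematics of Operations Research* 47(2). arXiv:1809.03126.

## Appendix A1

**Table 3: Main notation**

| Symbol | Definition |
|---|---|
| C, Θ | Capacity and set of initial inventories |
| p, h | Penalties for bicycle and locker shortages |
| F(I,B) | EUDF in terms of usable and unusable bicycles |
| φ, q | Failure probability and its complement |
| $Z_n$ | Binomial variable with parameters n and φ |
| V(i,v) | EUDF in terms of usable bicycles and vacant lockers |
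| a, b | Savings from an additional vacant or occupied locker |
| P, Q, A | Second differences of V |
| H, $\mathcal K_\phi$ | Discrete Hessian of F and its cone |
| Γ(F) | Largest gap of the polyhedral approximation |
| $\Delta_l$ | Error in the exchange inequality |

## Appendix A2 – Proof of Lemma 5

Throughout this appendix, 0 < φ ≤ 1/32 and p + h = 1. For real N > 0 and y ≥ 0, put

$$\Phi_N(y)=12y+8\sqrt{y/(\phi N)}.$$

This function is increasing and concave in y, and nonincreasing in N. It also satisfies $q\Phi_N(y)\le\Phi_N(qy)$.

The induction below loses a constant whenever the station passes from empty to full and back. Such a passage requires about N returns. The following inequality recovers 4/N at each of them.

**Lemma 6:** If N ≥ 1, $y_1\ge0$, $y_2\ge4$ and $\xi\le\min(\Phi_N(y_1),y_2)$, then

$$q\xi+\phi\,\Phi_{N/2}(y_2)+\frac4N\le\Phi_N(qy_1+\phi y_2).$$

**Proof:** Let κ = 64/(φN), and write $y_1=\kappa s$ and $y_2=\kappa t$. Then

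$$\Phi_N(\kappa s)=\kappa(12s+\sqrt s),\qquad \Phi_{N/2}(\kappa t)=\kappa(12t+\sqrt{2t}),\qquad \frac4N=\frac{\kappa\phi}{16}.$$

Put $r=(\min(\sqrt s,\,t-12s))^+$ and $m=\sqrt{2t}+1/16$. Since ξ ≤ κ(12s + r), it suffices to prove

$$qr+\phi m\le\sqrt{qs+\phi t}.$$

The definition of r gives s ≥ r² and t ≥ r + 12r². The condition $y_2\ge4$ gives t ≥ φ/16. Together with φ ≤ 1/32, this yields

$$\sqrt\phi\,m=\sqrt{2\phi t}+\frac{\sqrt\phi}{16}\le\frac{\sqrt t}{4}+\frac{\sqrt t}{4},$$

so φm² ≤ t/4. Moreover,

$$2rm\le\frac t2+4r^2+\frac r8\le r^2+\frac{3t}4.$$

Therefore

$$(qr+\phi m)^2\le q^2r^2+q\phi\Big(r^2+\frac{3t}4\Big)+\frac{\phi t}4\le qr^2+\phi t\le qs+\phi t.\qquad∎$$

**Proof of Lemma 5:** By Lemma 1, the function d = b − a takes values in [−h,p], an interval of length one. We have

$$(P-A)(i,v)=d(i,v)-d(i+1,v),\qquad (Q-A)(i,v)=d(i,v+1)-d(i,v).$$

Also P ≤ b and Q ≤ a. Together with (4), these facts give

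$$P\le A+1,\qquad Q\le A+1,\qquad \phi P\le1,\qquad \phi Q\le1.\tag{11}$$

Define $M_+=\min(A,qP)$ and $M_-=\min(A,Q)$. By Lemma 2,

$$qA\le M_\pm\le A.\tag{12}$$

For a state x = (i,v) with N = i + v + 1, define

$$X_+(x)=P(x),\qquad Y_+(x)=M_+(i+1,v),\qquad c_+(x)=8,$$

$$X_-(x)=Q(x),\qquad Y_-(x)=M_-(i,v+1),\qquad c_-(x)=6+\frac{4i}N.$$

We claim that, for every fixed sequence, every state and both signs σ,

$$X_\sigma(x)\le\Phi_N(Y_\sigma(x))+c_\sigma(x).\tag{13}$$

Since $A(x)\le X_+(x)$ and $Y_+(x)\le A(i+1,v)$, the claim proves Lemma 5 for fixed sequences. Jensen's inequality then extends it to random demand.

We prove (13) by induction on the length of the sequence. It is immediate for the empty sequence. Below, a function written without an argument is evaluated at x.

*Case 1: a rental with i ≥ 1.* Both $X_\sigma$ and $Y_\sigma$ equal their primed values at (i−1,v+1). That state has the same N and no larger $c_\sigma$, so (13) follows.

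*Case 2: a rental with i = 0.* Table 1 gives $X_-=X'_-$ and $Y_-=Q'(0,v+1)\ge Y'_-$, which settles the minus sign.

For the plus sign, Table 1, (11) and (12) give

$$X_+\le A+1=X'_-+1\le qX'_-+2,\qquad Y_+=M'_+(0,v+1)\ge qY'_-.$$

Since $c_-(0,v)=6$, the induction hypothesis yields

$$X_+\le q\Phi_N(Y'_-)+8\le\Phi_N(Y_+)+8.$$

*Case 3: a return with v ≥ 1.* Fix σ. Let $x_1=(i+1,v-1)$ and $x_2=(i,v-1)$, and put $y_k=Y'_\sigma(x_k)$. By (2) and the concavity of the minimum,

$$X_\sigma=qX'_\sigma(x_1)+\phi X'_\sigma(x_2),\qquad Y_\sigma\ge qy_1+\phi y_2.$$

We first show that

$$qX'_\sigma(x_1)\le y_2+1.\tag{14}$$

For the plus sign, $y_2\ge qA'(x_1)$ and $P'(x_1)\le A'(x_1)+1$. For the minus sign, $y_2\ge qA'(x)$ and

$$Q'(x_1)-A'(x)=a'(i+1,v-1)-a'(i,v)=Q'(x_2)-A'(x_2)\le1.$$

This proves (14) for both signs.

By (11) and (14), both $X_\sigma$ and $X'_\sigma(x_1)$ are at most $y_2+2$. If $y_2<4$, then $X_\sigma\le6\le c_\sigma$, and (13) holds.

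Suppose that $y_2\ge4$, and put $\bar c=c_\sigma(x)+4/N$. Then $\bar c\ge c_\sigma(x_1)$. Also $\bar c\ge c_\sigma(x_2)$, because i/(N−1) ≤ (i+1)/N. Let $\xi=X'_\sigma(x_1)-\bar c$, so that $\xi\le y_2$. Since N ≥ 2, the induction hypothesis gives

$$\xi\le\Phi_N(y_1),\qquad X'_\sigma(x_2)-\bar c\le\Phi_{N-1}(y_2)\le\Phi_{N/2}(y_2).$$

By Lemma 6,

$$X_\sigma\le q\xi+\phi\,\Phi_{N/2}(y_2)+\frac4N+c_\sigma\le\Phi_N(Y_\sigma)+c_\sigma.$$

*Case 4: a return with v = 0.* Table 1 gives $X_+=X'_+$ and $Y_+=qP'(i+1,0)\ge Y'_+$, which settles the plus sign.

For the minus sign, put $y_1=qY'_+$ and $y_2=qA'(i,0)$. By (12) and (2),

$$Y_-\ge qA(i,1)=q^2A'(i+1,0)+q\phi A'(i,0)\ge qy_1+\phi y_2.$$

By Table 1 and (11),

$$X_-\le A+1=qX'_++1,\qquad qX'_+\le y_2+1.$$

If $y_2<4$, then $X_-\le6\le c_-$, and (13) holds.

Otherwise, let $\xi=qX'_+-8$. Then $\xi\le y_2$, and the induction hypothesis gives $\xi\le q\Phi_N(Y'_+)\le\Phi_N(y_1)$. Using $\phi X'_+\le1$ and Lemma 6, we obtain

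$$X_-\le q^2X'_++2\le q\xi+10\le\Phi_N(Y_-)+10-\frac4N.$$

Since N = i + 1, we have $10-4/N=c_-(i,0)$. This completes the induction. ∎
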